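\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\dist}{\operatorname{dist}}

\title{Sharp Convergence Rates of Payoff-based\\ Generalized Nash Equilibrium Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study payoff-based learning of the variational generalized Nash equilibrium in strongly monotone games with shared constraints. For linear constraints, Tatarenko and Kamgarpour obtained the mean-square rate $O(t^{-4/7})$ for a primal-dual algorithm with Gaussian sampling. We determine the exact worst-case exponent of this algorithm. Suitably tuned, it attains $O(t^{-1+\iota})$ in mean square for any $\iota>0$, and $O(1/t)$ in probability. No deterministic tuning attains $o(1/t)$ in mean square. No rank or strict complementarity condition is needed. We also give a turn-taking procedure that converges geometrically under unknown smooth convex constraints and plays only feasible actions.
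\end{abstract}

\section{Introduction}

In a generalized Nash equilibrium (GNE) problem, the choices of the other players determine both what a player pays and what she is allowed to do \cite{FK}. When all players face the same constraints, the usual solution concept is the variational GNE (v-GNE). We ask how fast it can be learned if each player sees only the value of her own cost and the values of the constraints at the joint action that was played.

This payoff-based information is typical of markets and networks, where a participant can measure her bill or the load on a link but has no model of either. Constraints in such systems often express physical limits, so it also matters whether the actions tried during learning are feasible.

With exact gradients, primal-dual methods converge linearly in strongly monotone games if the constraint matrix has full row rank \cite{ML,BBG}; see \cite{QL} for optimization. With noisy gradients, finite-time bounds are available for linear equality constraints \cite{CHB}. Other methods replace nonlinear constraints by their linearizations \cite{ZL,ZHM}, and may query infeasible points. Model-based dynamics that keep the coupled set invariant are shown to be asymptotically stable in \cite{MLP}.

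In the payoff-based setting without coupling constraints, randomized gradient play has mean-square error $O(t^{-1/2})$ with one-point and $O(1/t)$ with two-point estimates \cite{DFR,TK23}. For shared linear inequalities, Tatarenko and Kamgarpour \cite{TK24}, building on \cite{TK19}, obtained $O(t^{-4/7})$ with two-point estimates. They asked whether this rate can be improved and how the sampling variance should be tuned. Their later work \cite{TK25} adds compact local action sets and obtains $O(t^{-1/2+\iota})$ with two-point and $O(t^{-1/4+\iota})$ with one-point estimates. The rate $O(1/t)$ is known for quadratic costs with equality constraints \cite{TH}. Zeroth-order methods with feasible queries have been developed for a single decision maker \cite{UAKK,GJKF}.

Our contributions are as follows.
\begin{itemize}
\item[1)] We raise the exponent of the unmodified algorithm of \cite{TK24} from $4/7$ to $1-\iota$ in mean square and to $1$ in probability. For polyhedral or smooth local sets, we raise the exponents of \cite{TK25} to $1-\iota$ and $1/2-\iota$ (Theorem~\ref{th:main}, Corollary~\ref{cor:rates}). Up to $\iota$, these are the rates quoted above for uncoupled games.
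\item[2)] We show that our exponent is exact for every parameter choice admitted in \cite{TK24}, and that this algorithm cannot beat $1/t$ (Proposition~\ref{prop:sharp}).
\item[3)] We pass this barrier with a second procedure, for players who can take turns and know a strictly feasible action and bounds on the problem constants. It converges geometrically, allows nonlinear constraints, and never violates them (Theorem~\ref{th:safe}). Its dependence on the curvature of the constraints is optimal (Proposition~\ref{prop:safe}).
\end{itemize}

The first result uses a Lyapunov function with a primal-dual cross term. This device comes from the deterministic full-rank analyses \cite{QL,BBG}. We use a truncated cross term that involves only the active constraints, and replace the rank condition by Hoffman's error bound \cite{Hof}. The second procedure adapts the accelerated step with linearized constraints of Zhang and Lan \cite{ZL}, which goes back to Nesterov. We extend it to non-potential games, implement it from payoffs, and keep all queries feasible.

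\subsection{Notations}
We write $[N]=\{1,\dots,N\}$ and $x_+=\max\{x,0\}$. Superscripts $i$ refer to players. The Euclidean norm and the induced matrix norm are denoted by $\|\cdot\|$, and $\Pi_\Omega$ is the projection onto $\Omega$. The symbol $\E_t$ is the expectation conditioned on the history before the sampling at time $t$. The letter $c$ stands for a positive deterministic constant that does not depend on $t$ and may change between occurrences. Constants $c$ with a subscript depend on the game only.

\section{Game Settings}

Player $i\in[N]$ chooses $a^i$ in a closed convex set $A^i\subseteq\R^{d_i}$ and has the cost $J^i:\R^D\to\R$, where $D=\sum_i d_i$. Let $A=\prod_iA^i$. Given $g:\R^D\to\R^n$, the feasible set is
\[
C=\{a\in A:\ g(a)\le0\}.
\]
The pseudo-gradient is $M=[\nabla_{a^1}J^1,\dots,\nabla_{a^N}J^N]$.

\begin{definition}
A joint action $a^*\in C$ is a v-GNE if $\langle M(a^*),a-a^*\rangle\ge0$ for all $a\in C$.
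\end{definition}

\begin{assumption}\label{as:smooth}
Each $J^i$ is continuously differentiable with $\|\nabla J^i(a)\|\le c(1+\|a\|)$, and $M$ is $L$-Lipschitz on $\R^D$.
\end{assumption}

\begin{assumption}\label{as:mon}
There is $\nu>0$ with $\langle M(a)-M(a'),a-a'\rangle\ge\nu\|a-a'\|^2$ for all $a,a'\in\R^D$.
\end{assumption}

\begin{assumption}\label{as:slater}
Each $g_j$ is convex with a $\beta$-Lipschitz gradient, $\beta\ge0$. There are $\bar a\in A$ and $\tau>0$ with $g_j(\bar a)\le-\tau$ for all $j\in[n]$.
\end{assumption}

\begin{assumption}\label{as:local}
Each $A^i$ is a polyhedron, or is defined by finitely many convex inequalities that have Lipschitz gradients and a common strictly feasible point.
\end{assumption}

Under these assumptions the v-GNE $a^*$ exists and is unique \cite[Theorem 2.3.3]{FP}, and it is a GNE \cite{FK}.

\begin{remark}
The setting of \cite{TK24} is $A=\R^D$ with affine $g$. That paper assumes quadratic growth of the costs, and its proofs use this hypothesis in the form of the two properties in Assumption~\ref{as:smooth}. We state them directly because quadratic growth alone does not imply them. The paper \cite{TK25} requires neither Slater's condition nor Assumption~\ref{as:local}, so we improve its rates only when these hold.
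\end{remark}

\subsection{Formulation with a dual player}
In the rest of this section, $g(a)=Ka-l$. As in \cite{TK19,TK24}, a dual player chooses $\lambda\in\R^n_+$, and player $i$ faces the cost $U^i(a,\lambda)=J^i(a)+\langle\lambda,g(a)\rangle$.

For $K$ and for vectors in $\R^n$, the subscript $0$ selects the rows $j$ with $g_j(a^*)=0$, and the subscript $-$ selects the other rows. Let $\mathcal N$ be the normal cone of $A$ at $a^*$, and put
\[
q(\lambda)=M(a^*)+K_0^\top\lambda_0,\qquad
\Lambda^*=\{\lambda\ge0:\ \lambda_-=0,\ -q(\lambda)\in\mathcal N\}.
\]
The closed convex set $\Lambda^*$ consists of the Lagrange multipliers of the problem $\min_{a\in C}\langle M(a^*),a\rangle$. It is nonempty by Slater's condition. It is bounded, because every $\lambda\in\Lambda^*$ satisfies
\[
0\le\langle q(\lambda),\bar a-a^*\rangle\le\langle M(a^*),\bar a-a^*\rangle-\tau\textstyle\sum_j\lambda_j .
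\]
It need not be a singleton.

\subsection{Properties of the extended game}
The pseudo-gradient of the extended game is strongly monotone in the primal variable only. To control the dual variable, we use the direction in which a wrong multiplier pushes the players away from $a^*$:
\[
u(\lambda)=\Pi_{\mathcal B}(-q(\lambda)),\qquad \mathcal B=\{v:\ a^*+v\in A,\ \|v\|\le1\}.
\]
For $\mu\in A$ and $\lambda\ge0$ we abbreviate
\[
e=\mu-a^*,\quad \lambda^*=\Pi_{\Lambda^*}\lambda,\quad d=\|\lambda-\lambda^*\|,\quad u=u(\lambda),\quad \phi=-\langle q(\lambda),u\rangle .
\]

\begin{lemma}\label{lem:error}
Let Assumptions~\ref{as:smooth}--\ref{as:local} hold. For all $\lambda,\lambda'\ge0$,
\[
\|u(\lambda)-u(\lambda')\|\le\|K\|\,\|\lambda_0-\lambda'_0\|,\qquad \|u\|\le\min\{1,\|K\|d\},\qquad \phi\ge\|u\|^2 .
\]
Moreover, there is $c_E>0$ such that $\phi+\|\lambda_-\|\ge c_E\min\{d^2,d\}$ for all $\lambda\ge0$.
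\end{lemma}

For $b>0$, a primal direction $m$ and a dual direction $\hat g$, define
\[
\mathcal T(m,\hat g)=-\langle m,e-bu\rangle+\langle\hat g,\lambda-\lambda^*\rangle+b\|K\|\,\|e\|\,\|\hat g_0\| .
\]

\begin{lemma}\label{lem:drift}
Let Assumptions~\ref{as:smooth}--\ref{as:local} hold. There are $c_1>0$ and $b\in(0,1]$ with $b\|K\|\le1/2$, depending only on the game, such that for all $\mu\in A$ and $\lambda\ge0$,
\[
\mathcal T\big(M(\mu)+K^\top\lambda,\ g(\mu)\big)\le-c_1\big(\|e\|^2+\min\{d^2,d\}\big).
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:game}.

\section{Payoff-based Learning Algorithms}

When the joint action $a$ is played, player $i$ observes $J^i(a)$ and $g(a)$. She observes neither the actions nor the costs of the others.

\subsection{The primal-dual algorithm}

\subsubsection{Algorithm iterates}
Let $g$ be affine. From deterministic $\mu(1)\in A$ and $\lambda(1)\ge0$, the algorithm of \cite{TK24,TK25} iterates
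\begin{equation}\label{eq:alg}
\mu(t+1)=\Pi_A[\mu(t)-\gamma_tm(t)],\qquad
\lambda(t+1)=\Pi_{\R^n_+}\big[\lambda(t)+\gamma_t\big(g(a(t))-\varepsilon_t\lambda(t)\big)\big].
\end{equation}
Here $a(t)$ is the played action, and $m(t)$ estimates $M(\mu(t))+K^\top\lambda(t)$.

\subsubsection{Action choice and gradient estimates}
Let $\xi(t)$ be independent standard Gaussian vectors in $\R^D$, and let $\sigma_t=\sigma_1t^{-p_\sigma}$ with $\sigma_1,p_\sigma>0$. We consider three versions of Gaussian smoothing \cite{NS}, omitting the argument $t$.
\begin{itemize}
\item[(S1)] \cite{TK24} Here $A=\R^D$, $a=\mu+\sigma_t\xi$, and $m^i=(U^i(a,\lambda)-U^i(\mu,\lambda))\xi^i/\sigma_t$.
\item[(S2)] \cite{TK25} Here $A$ is compact with $0$ in its interior, and $\rho_t=t^{-p_\rho}$ with $0<p_\rho<p_\sigma$. Set $\hat\mu=\Pi_{(1-\rho_t)A}\mu$, $a=\Pi_A(\hat\mu+\sigma_t\xi)$, and $m^i=(U^i(a,\lambda)-U^i(\hat\mu,\lambda))\xi^i/\sigma_t$.
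\item[(S3)] \cite{TK25} As in (S2), but with the one-point estimate $m^i=U^i(a,\lambda)\xi^i/\sigma_t$.
\end{itemize}

\subsubsection{Properties of the estimates}
We say that a sampling scheme has \emph{type $(p_\delta,p_s)$}, where $p_\delta>0$ and $p_s\ge0$, if for every integer $p\ge1$, with constants that may depend on $p$,
\begin{align}
&\|\E_tm(t)-M(\mu(t))-K^\top\lambda(t)\|\le ct^{-p_\delta}+c\gamma_t(1+\|\lambda(t)\|),\label{eq:bias}\\
&\E_t\|m(t)\|^p\le ct^{pp_s}(1+\|\mu(t)\|+\|\lambda(t)\|)^p,\qquad \E_t\|a(t)-\mu(t)\|^p\le ct^{-pp_\delta}.\label{eq:mom}
\end{align}

\begin{lemma}\label{lem:type}
Let Assumption~\ref{as:smooth} hold and let $\gamma_t=\gamma_1t^{-p_\gamma}$ with $\gamma_1>0$. Then (S1), (S2) and (S3) have the types $(p_\sigma,0)$, $(p_\rho,0)$ and $(p_\rho,p_\sigma)$, respectively.
\end{lemma}
The proof is in Appendix~\ref{app:est}.

\subsection{A procedure with feasible play}\label{sec:safe}

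Now $g$ may be nonlinear. We take $A=\R^D$, so any local constraints must be included in $g$. Player $i$ knows her block $\bar a^i$ of the Slater point. The players share an ordering of the $D$ coordinates, the constants $\nu,L,\beta,\tau$, and bounds $R>0$ and $B\ge0$ with
\[
\|M(\bar a)\|\le\nu R,\qquad \max_j\|\nabla g_j(\bar a)\|\le B .
\]
Define
\[
\kappa=\frac L\nu,\qquad \chi=\frac{\beta R^2}{\tau},\qquad \gamma=\frac{\nu}{2L^2},\qquad \theta=\frac1{4+340\sqrt\chi},\qquad \alpha=\frac{\theta\gamma\nu}{32}.
\]
Note that $\gamma\nu\le\gamma L\le1/2$. Put $\pi_k=(1-\alpha)^k$, $r_k=\tau\pi_k/8$ and $s_k=s_0\pi_k$, where $s_0>0$ satisfies
\begin{equation}\label{eq:s0}
s_0\sqrt D\le\frac{R}{2\kappa},\qquad s_0\sqrt D\,(B+\beta R)\le\frac{\tau}{520}.
\end{equation}

\subsubsection{Algorithm iterates and action choice}
Start from $x_0=y_0=\bar a$. Each player stores only her own blocks of the vectors $x_k,y_k,w_k,v_k$. Epoch $k=0,1,\dots$ consists of $D+2$ plays.
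\begin{itemize}
\item[1)] Play $w_k=(1-\theta)y_k+\theta x_k$.
\item[2)] For $\ell=1,\dots,D$, play $w_k+s_k\mathsf e_\ell$, where $\mathsf e_\ell$ is the $\ell$th unit vector. The owner $i$ of coordinate $\ell$ records $(J^i(w_k+s_k\mathsf e_\ell)-J^i(w_k))/s_k$ as entry $\ell$ of $\hat M_k$. Every player records $(g(w_k+s_k\mathsf e_\ell)-g(w_k))/s_k$ as column $\ell$ of $\hat K_k$.
\item[3)] Form $v_k=(1-\theta)x_k+\theta(y_k-\gamma\hat M_k)$ and play $w_k'=w_k+\frac{s_k}{65R}(v_k-w_k)$. Every player records
\[
\hat z_k=g(w_k)+\tfrac{65R}{s_k}\big(g(w'_k)-g(w_k)\big).
\]
\item[4)] Every player computes the vector $f_k$ of least norm with $\hat z_k+\hat K_kf_k\le-3r_k$ componentwise. Set
\[
x_{k+1}=v_k+f_k,\qquad y_{k+1}=(1-\theta)y_k+\theta x_{k+1}.
\]
\end{itemize}
The play in 3) tells everyone how the proposed joint move would affect the constraints. The problem in 4) involves only commonly observed data, so no messages are exchanged.

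\subsubsection{Properties of the estimates and of one epoch}
The linearization of $g$ at $w_k$ and its estimate are
\[
\mathcal L_k(x)=g(w_k)+\nabla g(w_k)(x-w_k),\qquad \hat{\mathcal L}_k(x)=\hat z_k+\hat K_k(x-v_k).
\]
Thus $x_{k+1}$ is the projection of $v_k$ onto $P_k=\{x:\hat{\mathcal L}_k(x)\le-3r_k\}$. By Assumption~\ref{as:slater}, componentwise,
\begin{equation}\label{eq:lin}
\mathcal L_k(x)\le g(x)\le\mathcal L_k(x)+\tfrac\beta2\|x-w_k\|^2 .
\end{equation}

\begin{lemma}\label{lem:fd}
Under Assumptions~\ref{as:smooth}--\ref{as:slater}, $\|\hat M_k-M(w_k)\|\le\nu R\pi_k/4$. If $w_k$ and $x$ lie within $65R$ of $v_k$, then $\|\hat{\mathcal L}_k(x)-\mathcal L_k(x)\|_\infty\le r_k$.
\end{lemma}

For $a\in C$ define
\[
Z_k^a=\|x_k-a\|^2+\|y_k-a\|^2,\qquad
\Phi^a_k=(1-\theta)\|x_k-a\|^2+\|y_k-a\|^2+2\gamma\langle M(a),y_k-a\rangle .
\]

\begin{lemma}\label{lem:epoch}
Under Assumptions~\ref{as:smooth}--\ref{as:slater}, if $P_k\ne\emptyset$, then for every $a\in C$,
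\begin{align*}
\Phi^a_{k+1}+\tfrac12\|x_{k+1}-x_k\|^2\le{}&\Phi^a_k-4\alpha Z^a_k-2\theta\gamma\langle M(a),y_k-a\rangle+8\alpha R^2\pi_k\\
&+2\langle v_k-x_{k+1},a-x_{k+1}\rangle .
\end{align*}
\end{lemma}
The proofs are in Appendices~\ref{app:est} and~\ref{app:epoch}.

\section{Main Results}

We first treat Algorithm~\eqref{eq:alg}. The analysis in \cite{TK24} tracks the solutions of the regularized games, which gives a contraction of order $\gamma_t\varepsilon_t$ per step. We measure the distance to the solution set itself, and Lemma~\ref{lem:drift} gives a contraction of order $\gamma_t$ near that set. Far from the set the contraction is weaker, and we control this region through higher moments.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:smooth}--\ref{as:local} hold with $g(a)=Ka-l$. Run Algorithm~\eqref{eq:alg} with a scheme of type $(p_\delta,p_s)$ and with $\gamma_t=\gamma_1t^{-p_\gamma}$, $\varepsilon_t=\varepsilon_1t^{-p_\varepsilon}$, where $\gamma_1,p_\varepsilon>0$, $\varepsilon_1\ge0$ and $\frac12+p_s<p_\gamma\le1$. Put
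\[
h=\min\{p_\gamma-2p_s,\ 2p_\varepsilon,\ 2p_\delta\},\qquad W_t=\|\mu(t)-a^*\|^2+\dist^2(\lambda(t),\Lambda^*).
\]
\begin{itemize}
\item[1)] If $p_\gamma<1$, then $\E W_t=O(t^{-h})$.
\item[2)] If $p_\gamma=1$ and $\gamma_1$ exceeds a constant that depends only on the game, then $t^hW_t$ is bounded in probability.
\end{itemize}
\end{theorem}

\begin{proof}
The conditions imply $0<h\le1$. Put
\[
\eta_t=\gamma_tt^{2p_s}+\varepsilon_t^2+t^{-2p_\delta},\qquad \omega_t=\gamma_t^2t^{2p_s}.
\]
Then $\eta_t=O(t^{-h})$ is decreasing, $\gamma_t^2\le\omega_t\le\gamma_t\eta_t$, and $\sum_t\omega_t<\infty$. By \eqref{eq:mom} and induction, the iterates have finite moments of all orders at each fixed time. It therefore suffices to prove the inequalities below for all $t$ beyond a deterministic threshold. We often drop the index $t$, and mark time $t+1$ by a superscript $+$.

\textbf{Step 1. One-step inequality.} With $b$ from Lemma~\ref{lem:drift}, let
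\[
V=\|e\|^2+d^2-2b\langle e,u\rangle .
\]
Since $b\|u\|\le d/2$, we have $W/2\le V\le3W/2$. Let $\hat g=g(a(t))-\varepsilon\lambda$. The point $a^*+bu$ lies in $A$, and projections are nonexpansive. Hence
\[
\|e^+-bu\|^2\le\|e-bu-\gamma m\|^2,\qquad (d^+)^2\le\|\lambda-\lambda^*+\gamma\hat g\|^2 .
\]
Also $\|e^+\|\le\|e\|+\gamma\|m\|$. The dual projection acts coordinatewise, so Lemma~\ref{lem:error} gives $\|u^+-u\|\le\gamma\|K\|\|\hat g_0\|$. Inserting these bounds into
\[
V^+=\|e^+-bu\|^2-b^2\|u\|^2+(d^+)^2-2b\langle e^+,u^+-u\rangle
\]
yields
\begin{equation}\label{eq:Y}
V^+\le V+Y,\qquad Y=2\gamma\,\mathcal T(m,\hat g)+2\gamma^2(\|m\|^2+\|\hat g\|^2).
\end{equation}

We have $\hat g=g(\mu)+K(a(t)-\mu)-\varepsilon\lambda$, and $\|\lambda\|\le c+d$ because $\Lambda^*$ is bounded. By \eqref{eq:bias} and \eqref{eq:mom},
\begin{align*}
\E_t\mathcal T(m,\hat g)\le{}&\mathcal T\big(M(\mu)+K^\top\lambda,g(\mu)\big)+ct^{-p_\delta}\sqrt W+c\gamma(1+W)\\
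&+\varepsilon\big[-\langle\lambda,\lambda-\lambda^*\rangle+\tfrac12\|e\|\|\lambda\|\big].
\end{align*}
The square bracket is at most $-d^2+c\sqrt W+\frac12\|e\|d\le c\sqrt W+\|e\|^2$.

The function $\psi(x)=\min\{x,\sqrt x\}$ is concave and vanishes at $0$, hence it is subadditive. Thus $\psi(W)\le\|e\|^2+\min\{d^2,d\}$. Once $\varepsilon\le c_1/2$, Lemma~\ref{lem:drift} gives
\[
\E_t\mathcal T(m,\hat g)\le-\tfrac{c_1}2\psi(W)+c\sqrt{\eta W}+c\gamma(1+W).
\]
For large $t$, the middle term is at most $\frac{c_1}4\psi(W)+c\eta$. This follows from Young's inequality if $W\le1$, and from $\eta_t\to0$ if $W>1$.

Now put $X=V+\eta$, $\Theta=\gamma\eta+\omega X$ and $c_0=c_1/3$. Then $\psi(W)\ge\frac23(\min\{X,1\}-\eta)$ and $\omega(1+W)\le2\Theta$. By \eqref{eq:mom}, for every integer $j\ge1$,
\begin{equation}\label{eq:step}
\E_t\big(\gamma\|m\|+\gamma\|\hat g\|\big)^j\le c\big(\omega(1+W)\big)^{j/2}\le c\Theta^{j/2}.
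\end{equation}
Consequently,
\begin{equation}\label{eq:EY}
\E_tY\le-c_0\gamma\min\{X,1\}+c\Theta .
\end{equation}

\textbf{Step 2. Boundedness of all moments.} For large $t$ we have $\gamma,\omega\le1$, and so $\Theta\le2X$. Since $|\mathcal T(m,\hat g)|\le c\sqrt X(\|m\|+\|\hat g\|)$, inequality \eqref{eq:step} gives
\[
\E_t|Y|^j\le c(X\Theta)^{j/2}\le cX^{j-1}\Theta,\qquad j\ge2 .
\]
By \eqref{eq:Y} and the monotonicity of $\eta_t$, we have $0\le X^+\le X+Y$. The binomial formula and \eqref{eq:EY} therefore give, for each integer $p\ge1$,
\begin{equation}\label{eq:power}
\E_t(X^+)^p\le(1+c\omega)X^p+\gamma X^{p-1}\big(c\eta-c_0\min\{X,1\}\big).
\end{equation}
For large $t$, the last term is positive only if $X\le c\eta$, so it is at most $c\gamma\eta^p$. If $p_\gamma+ph>1$, then both $\omega_t$ and $\gamma_t\eta_t^p$ are summable, and hence $\sup_t\E X_t^p<\infty$. By Jensen's inequality, this holds for every $p$.

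\textbf{Step 3. Rate of $\E X_t^2$.} Let $p_\gamma<1$. Fix $\zeta>0$ with $\zeta<1-p_\gamma$ and $2\zeta\le h$. Fix an integer $k\ge h/\zeta$, and put $z=t^{-\zeta}$. Distinguishing the cases $zX\le1$ and $zX>1$, we see that
\[
\min\{X,1\}\ge zX-(zX)^{k+1}.
\]
Insert this into \eqref{eq:power} with $p=2$. Young's inequality bounds the term $c\eta X$ by $\frac{c_0}2zX^2+c\eta^2/z$. Moreover, $\omega=o(\gamma z)$, and $\E X^{k+2}$ is bounded by Step 2. Thus
\[
\E X_{t+1}^2\le\big(1-\tfrac{c_0}4\gamma z\big)\E X_t^2+c\gamma z\big(z^k+\eta^2/z^2\big).
\]
The last factor is $O(t^{-h})$, and $p_\gamma+\zeta<1$. Chung's lemma (Appendix~\ref{app:known}) gives $\E X_t^2=O(t^{-h})$.

\textbf{Step 4. Rate of $\E W_t$.} Apply \eqref{eq:power} with $p=1$, and use $\min\{X,1\}\ge X-X^2$ and Step 3:
\[
\E X_{t+1}\le\big(1-\tfrac{c_0}2\gamma_t\big)\E X_t+c\gamma_tt^{-h}.
\]
Chung's lemma gives $\E X_t=O(t^{-h})$. Since $W_t\le2X_t$, this proves 1).

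\textbf{Step 5. The case $p_\gamma=1$.} Let $\gamma_1>2/c_0$. Now $\sum_t\gamma_t\eta_t<\infty$. By \eqref{eq:power} with $p=1$ and the Robbins--Siegmund theorem, almost surely $X_t$ converges and $\sum_t\gamma_t\min\{X_t,1\}<\infty$. Hence $X_t\to0$ almost surely.

Given $\epsilon>0$, choose $T$ with $\Pr\{\sup_{t\ge T}X_t>1\}\le\epsilon$. Let $I_t$ be the indicator of the event $\{\max_{T\le r\le t}X_r\le1\}$. Since $I_{t+1}\le I_t$, inequality \eqref{eq:power} gives, for large $t$,
\[
\E[I_{t+1}X_{t+1}]\le\Big(1-\frac{c_0\gamma_1}{2t}\Big)\E[I_tX_t]+ct^{-1-h}.
\]
As $c_0\gamma_1/2>h$, Chung's lemma yields $\E[I_tX_t]=O(t^{-h})$. By Markov's inequality, $\Pr\{t^hX_t>x\}\le\epsilon+c/x$ for all $t\ge T$ and $x>0$. This proves 2).
\end{proof}

Combining Theorem~\ref{th:main} with Lemma~\ref{lem:type} gives the following rates.

\begin{corollary}\label{cor:rates}
Let Assumptions~\ref{as:smooth}--\ref{as:local} hold with affine $g$. Let $\iota\in(0,1/4)$, $p_\gamma=1-\iota$ and $p_\varepsilon\ge1/2$. Then
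\[
\E\|\mu(t)-a^*\|^2=\begin{cases}
O(t^{-1+\iota})&\text{for (S1) with }p_\sigma\ge1/2,\\
O(t^{-1+\iota})&\text{for (S2) with }p_\sigma>p_\rho\ge1/2,\\
O(t^{-1/2+\iota})&\text{for (S3) with }p_\sigma=1/4,\ p_\rho=1/4-\iota/2.
\end{cases}
\]
In the first two cases, the choice $\gamma_t=\gamma_1/t$ with $\gamma_1$ large enough gives $\|\mu(t)-a^*\|^2=O(1/t)$ in probability.
\end{corollary}

\begin{remark}
For (S1), the exponent in \cite[Theorem 1]{TK24} is $\min\{p_\gamma,2p_\varepsilon,p_\sigma,2-2p_\gamma-p_\varepsilon\}$, under the conditions $p_\gamma>1/2$ and $p_\gamma+p_\varepsilon<1<p_\gamma+p_\sigma$. Ours is $\min\{p_\gamma,2p_\varepsilon,2p_\sigma\}$, on a larger range of parameters. In particular, the regularization can be switched off, and taking $\sigma_t^2$ of smaller order than $\gamma_t$ does not improve the exponent.
\end{remark}

We turn to the second procedure. Its analysis keeps the constraint slack at least of the order of the squared distance to $a^*$, so that the slack absorbs the linearization errors.

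\begin{theorem}\label{th:safe}
Let Assumptions~\ref{as:smooth}--\ref{as:slater} hold with $A=\R^D$. The procedure of Section~\ref{sec:safe} is well defined, and every joint action $a$ played in epoch $k$ satisfies
\[
g(a)<0,\qquad \|a-a^*\|\le31R(1-\alpha)^{k/2},\qquad\text{where}\quad \alpha^{-1}=64\kappa^2(4+340\sqrt\chi).
\]
Hence, for $0<\epsilon\le R$, all actions are within $\epsilon$ of $a^*$ after $O\big(D\kappa^2(1+\sqrt\chi)\log(31R/\epsilon)\big)$ plays, with an absolute implied constant.
\end{theorem}

\begin{proof}
Let $H(y)=\langle M(a^*),y-a^*\rangle$, which is affine and nonnegative on $C$. Strong monotonicity gives $H(\bar a)+\nu\|\bar a-a^*\|^2\le\nu R\|\bar a-a^*\|$. Together with the choice of $\theta$, this yields
\begin{equation}\label{eq:basic}
\|\bar a-a^*\|\le R,\qquad H(\bar a)\le\nu R^2,\qquad \beta\theta^2R^2\le\tau/340^2 .
\end{equation}
Put $\bar\Phi_k=\Phi_k^{\bar a}+R^2$ and $\varrho_k=\|y_k-\bar a\|$. Since $2\gamma|\langle M(\bar a),y_k-\bar a\rangle|\le R\varrho_k$,
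\begin{equation}\label{eq:bar}
0\le\varrho_k^2-R\varrho_k+R^2\le\bar\Phi_k\le Z_k^{\bar a}+R\varrho_k+R^2 .
\end{equation}
Let $\Psi_k=\Phi_k^{a^*}+\pi_k\bar\Phi_k$. We prove by induction that, componentwise where applicable,
\begin{equation}\label{eq:ind}
0\le\Psi_k\le600R^2\pi_k,\qquad g(y_k)+\beta\theta^2\Psi_k\le-r_k,\qquad g(w_k)\le-r_k/2 .
\end{equation}
For $k=0$ this follows from \eqref{eq:basic}, which gives $0\le\Psi_0\le4R^2$. Assume \eqref{eq:ind} for some $k$.

\textbf{Step 1. The actions of epoch $k$.} By \eqref{eq:ind}, $g(y_k)\le-r_k$, so $H(y_k)\ge0$ and $\frac34Z_k^{a^*}\le\Psi_k$. Therefore
\begin{equation}\label{eq:ball}
\|x_k-a^*\|,\ \|y_k-a^*\|,\ \|w_k-a^*\|\le30R\sqrt{\pi_k}.
\end{equation}
In particular, $\|w_k-\bar a\|\le31R$. Lemma~\ref{lem:fd} gives $\gamma\|\hat M_k\|\le\gamma(\nu R+31LR+\nu R/4)\le17R$. Since $\theta\le1/4$, we get $\|v_k-a^*\|\le35R$ and $\|v_k-w_k\|\le65R$.

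Thus every action $a$ of the epoch satisfies $\|a-w_k\|\le s_k\le R\pi_k$. With \eqref{eq:ball}, this is the claimed distance bound. Moreover, $\|\nabla g_j(w_k)\|\le B+31\beta R$, so \eqref{eq:lin} and \eqref{eq:s0} give
\[
g(a)\le-\frac{r_k}2+(B+32\beta R)s_k\le\Big(-\frac1{16}+\frac{32}{520}\Big)\tau\pi_k<0 .
\]

\textbf{Step 2. The projection.} Let $\tilde a=(a^*+\pi_k\bar a)/(1+\pi_k)$. By convexity, $\mathcal L_k(\tilde a)\le g(\tilde a)\le-4r_k$. Since $\|\tilde a-v_k\|\le36R$, Lemma~\ref{lem:fd} shows that $\tilde a\in P_k$. Hence $x_{k+1}$ is defined and $\|x_{k+1}-v_k\|\le36R$. Lemma~\ref{lem:fd} and the projection inequality now give
\begin{equation}\label{eq:proj}
\mathcal L_k(x_{k+1})\le-2r_k,\qquad \langle v_k-x_{k+1},\tilde a-x_{k+1}\rangle\le0 .
\end{equation}

\textbf{Step 3. Contraction.} Since $H(y_k)\ge0$ and $2\alpha\le\theta$,
\[
4\alpha Z_k^{a^*}+2\theta\gamma H(y_k)\ge2\alpha\Phi_k^{a^*}.
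\]
Next, $2\theta\gamma\nu=64\alpha$ and $Z_k^{\bar a}\ge\varrho_k^2$. By \eqref{eq:bar},
\[
4\alpha Z_k^{\bar a}+2\theta\gamma\langle M(\bar a),y_k-\bar a\rangle-2\alpha\bar\Phi_k\ge2\alpha(\varrho_k^2-33R\varrho_k-R^2)\ge-548\alpha R^2 .
\]
Add the inequality of Lemma~\ref{lem:epoch} for $a=a^*$ to $\pi_k$ times the one for $a=\bar a$. By \eqref{eq:proj}, their final inner products have a nonpositive sum. Using $\pi_{k+1}\bar\Phi_{k+1}\le\pi_k\bar\Phi_{k+1}$ and $548+16\le600$, we obtain
\begin{equation}\label{eq:Psi}
\Psi_{k+1}+\tfrac12\|x_{k+1}-x_k\|^2\le(1-2\alpha)\Psi_k+600\alpha R^2\pi_k\le600R^2\pi_{k+1}.
\end{equation}

\textbf{Step 4. Feasibility of the next iterates.} We have $y_{k+1}-w_k=\theta(x_{k+1}-x_k)$. By \eqref{eq:lin} and \eqref{eq:proj},
\[
g(y_{k+1})\le(1-\theta)g(y_k)-2\theta r_k+\tfrac{\beta\theta^2}2\|x_{k+1}-x_k\|^2 .
\]
The middle expression in \eqref{eq:Psi} is at most $(1-\theta)\Psi_k+600\theta R^2\pi_k$. Hence, by \eqref{eq:ind} and \eqref{eq:basic},
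\begin{equation}\label{eq:slack}
g(y_{k+1})+\beta\theta^2\Psi_{k+1}\le-(1-\theta)r_k-2\theta r_k+600\beta\theta^3R^2\pi_k\le-r_k\le-r_{k+1}.
\end{equation}

Suppose that $\varphi=\max_jg_j(y_{k+1})>0$. The point $(\tau y_{k+1}+\varphi\bar a)/(\tau+\varphi)$ lies in $C$, so $\tau H(y_{k+1})+\varphi H(\bar a)\ge0$. It follows that $\Psi_{k+1}\ge2\gamma H(y_{k+1})\ge-\varphi R^2/\tau$. Then \eqref{eq:slack} gives $\varphi(1-\theta^2\chi)<0$, a contradiction. Thus $y_{k+1}\in C$ and $\Psi_{k+1}\ge0$, and \eqref{eq:ball} holds for $k+1$ as well.

Finally, $w_{k+1}$ is a convex combination of $y_k$ and $x_{k+1}$, so $\mathcal L_k(w_{k+1})\le-r_k$. Also,
\[
\|w_{k+1}-w_k\|=\theta\|(x_{k+1}-x_k)+(x_{k+1}-y_{k+1})\|\le120\,\theta R\sqrt{\pi_k}.
\]
By \eqref{eq:lin} and \eqref{eq:basic}, $g(w_{k+1})\le-r_k+7200\,\tau\pi_k/340^2\le-r_k/2\le-r_{k+1}/2$. This completes the induction.
\end{proof}

\begin{remark}
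For the affine constraints of \cite{TK24} we have $\chi=0$. The contraction factor per epoch then depends only on $\kappa$, and not on $K$, $n$ or $\tau$. Unlike Algorithm~\eqref{eq:alg}, this procedure needs a shared ordering and known constants. We have not optimized the numerical constants or the dependence on $D$ and $\kappa$.
\end{remark}

\section{Examples}

The first example shows that the exponent of Theorem~\ref{th:main} is exact for the algorithm of \cite{TK24}. Three players choose $a_1,a_2,a_3\in\R$, with
\[
J^1=\tfrac12a_1^2+a_3,\qquad J^2=\tfrac12(a_2-1)^2,\qquad J^3=\tfrac12a_3^2+\tfrac12(a_3)_+^2,\qquad g(a)=a_2 .
\]
Assumptions~\ref{as:smooth}--\ref{as:local} hold, $a^*=0$, and $\Lambda^*=\{1\}$.

\begin{proposition}\label{prop:sharp}
Run Algorithm~\eqref{eq:alg} with (S1) in this game.
\begin{itemize}
\item[1)] If $\mu_1(1)=1$, then $\E\|\mu(t)-a^*\|^2\ge1/t$ for all $t$ and for arbitrary deterministic sequences $\gamma_t,\sigma_t>0$, $\varepsilon_t\ge0$.
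\item[2)] For power-law parameters with $1/2<p_\gamma<1$ and $\varepsilon_1,p_\varepsilon,p_\sigma>0$, let $h=\min\{p_\gamma,2p_\varepsilon,2p_\sigma\}$. Then, from any initial point,
\[
0<\limsup_{t\to\infty}\,t^h\,\E\|\mu(t)-a^*\|^2<\infty .
\]
\end{itemize}
\end{proposition}

\begin{proof}
The first player's estimate is $m_1=(\mu_1\xi_1+\frac{\sigma_t}2\xi_1^2+\xi_3+\lambda\xi_2)\xi_1$. Its conditional mean is $\mu_1$. Its conditional covariance with $\xi_1\xi_3$ is $1$, so its conditional variance is at least $1$. Hence $F_t=\E\mu_1(t)^2$ satisfies
\begin{equation}\label{eq:var}
F_{t+1}\ge(1-\gamma_t)^2F_t+\gamma_t^2\ge F_t/(1+F_t),
\end{equation}
where the second inequality follows by minimizing over $\gamma_t$. If $F_1=1$, then $1/F_{t+1}\le1/F_t+1$ for all $t$, which proves 1).

In 2), the upper bound is Theorem~\ref{th:main}. Suppose that $\E\|\mu(t)\|^2=o(t^{-h})$. There are three cases.

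If $h=p_\gamma$, then \eqref{eq:var} gives $F_{t+1}\ge F_t+\gamma_t(\gamma_t-2F_t)>F_t$ for large $t$. This contradicts $F_t\to0$.

If $h=2p_\sigma$, then $\E|\mu_3(t)|=o(\sigma_t)$. Gaussian integration by parts gives
\[
\E_tm_3=\mu_3+\E_t(\mu_3+\sigma_t\xi_3)_+\ge\sigma_t/\sqrt{2\pi}-2|\mu_3| .
\]
Thus $\E\mu_3(t)-\E\mu_3(t+1)\ge\gamma_t\sigma_t/3$ for large $t$. Sum over $T\le t<2T$. The left side is $o(\sigma_T)$, while the right side has order $T^{1-p_\gamma}\sigma_T$, a contradiction.

Otherwise $h=2p_\varepsilon<2p_\sigma$. Then $\E|a_2(t)|=o(\varepsilon_t)$, and $\E\lambda(t)=1+O(\varepsilon_t)$ by Theorem~\ref{th:main}. For large $t$ we have $\lambda(t+1)\le(1-\gamma_t\varepsilon_t)\lambda(t)+\gamma_t|a_2(t)|$, and so $\E\lambda(t)-\E\lambda(t+1)\ge\gamma_t\varepsilon_t/2$. After the same summation, the left side is $O(\varepsilon_T)$ and the right side has order $T^{1-p_\gamma}\varepsilon_T$. This is again a contradiction.
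\end{proof}

The second example shows that the factor $\sqrt\chi$ in Theorem~\ref{th:safe} is necessary. Fix $\nu,R,\beta,\tau>0$. For $z\in[0,\infty]$, let $\Gamma_z$ be the one-player game on $\R$ with
\[
J(a)=\tfrac\nu2(a-R)^2,\qquad g(a)=-\tau+\tfrac\beta2(a-z)_+^2 .
\]
All these games have the same data $\bar a=0$, $\kappa=1$, $B=0$ and $\chi=\beta R^2/\tau$.

\begin{proposition}\label{prop:safe}
Suppose that a procedure, possibly randomized, almost surely plays only feasible actions in every $\Gamma_z$. If $T+1\le\sqrt{\chi/8}$, then any estimate of the v-GNE based on $T$ plays has expected error at least $R/4$ in some $\Gamma_z$.
\end{proposition}

\begin{proof}
Let $\delta=R\sqrt{2/\chi}$. The feasible set of $\Gamma_z$ is $(-\infty,z+\delta]$. Fix the internal randomness outside a null set, so that play is feasible for all rational $z\ge0$, and consider the run in $\Gamma_\infty$.

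Suppose that the first $t\ge0$ actions are at most $t\delta$. For every rational $z\ge t\delta$, the game $\Gamma_z$ gives the same feedback, and hence the same next action. That action is feasible in all these games, so it is at most $(t+1)\delta$. By induction, the first $T$ actions are at most $T\delta$.

The estimate is therefore the same in $\Gamma_\infty$ and $\Gamma_{T\delta}$. Their equilibria are $R$ and $(T+1)\delta\le R/2$, so the two expected errors sum to at least $R/2$.
\end{proof}

If infeasible actions were allowed, a single play at $a=R$ would determine the equilibrium of every $\Gamma_z$.

\section{Conclusion}
For $1/2<p_\gamma<1$, the primal-dual algorithm of \cite{TK24} has the exact worst-case mean-square exponent $\min\{p_\gamma,2p_\varepsilon,2p_\sigma\}$. Up to an arbitrarily small loss in the exponent, it thus matches randomized gradient play in uncoupled games. Players who can take turns can converge geometrically while respecting unknown smooth convex constraints at every play. We have proved the endpoint rate $1/t$ only in probability. The exact rate for arbitrary convex local sets, and the best dependence of feasible play on $D$ and $\kappa$, are not settled here.

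\begin{thebibliography}{99}
\bibitem{BBG} M. Bianchi, E. Benenati, S. Grammatico. Linear convergence in time-varying generalized Nash equilibrium problems. arXiv:2304.09593, 2023.
\bibitem{CHB} S. Chandak, S. U. Haque, N. Bambos. Finite-time bounds for two-time-scale stochastic approximation with arbitrary norm contractions and Markovian noise. arXiv:2503.18391, 2025.
\bibitem{Chung} K. L. Chung. On a stochastic approximation method. \emph{Ann. Math. Statist.}, 25:463--483, 1954.
\bibitem{DFR} D. Drusvyatskiy, M. Fazel, L. J. Ratliff. Improved rates for derivative free gradient play in strongly monotone games. arXiv:2111.09456, 2021.
\bibitem{FK} F. Facchinei, C. Kanzow. Generalized Nash equilibrium problems. \emph{4OR}, 5:173--210, 2007.
\bibitem{FP} F. Facchinei, J.-S. Pang. \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.
\bibitem{GJKF} B. Guo, Y. Jiang, M. Kamgarpour, G. Ferrari-Trecate. Safe zeroth-order convex optimization using quadratic local approximations. arXiv:2211.02645, 2022.
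\bibitem{Hof} A. J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 49:263--265, 1952.
\bibitem{ML} M. Meng, X. Li. Linear last-iterate convergence for continuous games with coupled inequality constraints. arXiv:2207.13924, 2022.
\bibitem{MLP} Y. Meng, W. Li, L. Pavel. Safe distributed generalized Nash equilibrium seeking via control barrier functions. arXiv:2608.24077, 2026.
\bibitem{NS} Yu. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. \emph{Found. Comput. Math.}, 17:527--566, 2017.
\bibitem{QL} G. Qu, N. Li. On the exponential stability of primal-dual gradient dynamics. \emph{IEEE Control Syst. Lett.}, 3:43--48, 2019.
\bibitem{RS} H. Robbins, D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, 233--257, 1971.
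\bibitem{TK19} T. Tatarenko, M. Kamgarpour. Learning generalized Nash equilibria in a class of convex games. \emph{IEEE Trans. Automat. Control}, 64:1426--1439, 2019.
\bibitem{TK23} T. Tatarenko, M. Kamgarpour. Convergence rate of learning a strongly variationally stable equilibrium. arXiv:2304.02355, 2023.
\bibitem{TK24} T. Tatarenko, M. Kamgarpour. Convergence rate of payoff-based generalized Nash equilibrium learning. arXiv:2411.08595, 2024.
\bibitem{TK25} T. Tatarenko, M. Kamgarpour. Convergence rate of generalized Nash equilibrium learning in strongly monotone games with linear constraints. arXiv:2507.12112, 2025.
\bibitem{TH} T. Tatarenko, L. Wey Hacker. Learning generalized Nash equilibria in non-monotone games with quadratic costs. arXiv:2512.18330, 2025.
\bibitem{UAKK} I. Usmanova, Y. As, M. Kamgarpour, A. Krause. Log barriers for safe black-box optimization with application to safe reinforcement learning. arXiv:2207.10415, 2022.
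\bibitem{ZHM} L. Zhang, N. He, M. Muehlebach. Primal methods for variational inequality problems with functional constraints. arXiv:2403.12859, 2024.
\bibitem{ZL} Z. Zhang, G. Lan. Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization. arXiv:2210.05807, 2022.
\end{thebibliography}

\appendix

\section{Proofs of Lemmas~\ref{lem:error} and~\ref{lem:drift}}\label{app:game}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
The Lipschitz bound holds because $\Pi_{\mathcal B}$ is nonexpansive. Since $-q(\lambda^*)\in\mathcal N$, we have $u(\lambda^*)=0$, which gives the bound on $\|u\|$. Write $q=q(\lambda)$. The projection inequality $\langle-q-u,0-u\rangle\le0$ says that $\phi\ge\|u\|^2$.

For the last claim we use two consequences of Assumption~\ref{as:local}. First, $\mathcal N$ is generated by the gradients of the active local constraints, so $\mathcal N=\{G^\top y:y\ge0\}$ for some matrix $G$. Second, with $\mathcal N^\circ$ denoting the polar cone,
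\begin{equation}\label{eq:tan}
\dist(a^*+v,A)\le c_A\|v\|^2\qquad\text{for all }v\in\mathcal N^\circ .
\end{equation}
The distance is at most $\|v\|$, so it suffices to check \eqref{eq:tan} for small $v$, one player at a time. For a polyhedron, the distance is then zero. In the smooth case, each local constraint is violated by $O(\|v\|^2)$. Moving a fraction $O(\|v\|^2)$ of the way to the strictly feasible point removes the violation.

Let $\Delta=\dist(-q,\mathcal N)$, and choose $y\ge0$ with $\|q+G^\top y\|=\Delta$. Apply Hoffman's bound at $(\lambda,y)$ to the consistent system
\[
\lambda\ge0,\qquad y\ge0,\qquad \lambda_-=0,\qquad q(\lambda)+G^\top y=0 .
\]
This gives $d\le c_H(\Delta+\|\lambda_-\|)$. If $\|\lambda_-\|\ge d/(2c_H)$, the claim follows.

Otherwise $\Delta\ge d/(2c_H)$. By Moreau's decomposition, $v_0=\Pi_{\mathcal N^\circ}(-q)$ satisfies $\|v_0\|=\Delta\le\|q\|$ and $-\langle q,v_0\rangle=\Delta^2$. Put
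\[
s=\frac1{2(1+c_A)(1+\|q\|)},\qquad v=\Pi_A(a^*+sv_0)-a^* .
\]
Then $\|v\|\le s\Delta\le1$, so $v\in\mathcal B$. By \eqref{eq:tan}, $\|v-sv_0\|\le c_As^2\Delta^2$. Since $u$ maximizes $-\langle q,\cdot\rangle-\frac12\|\cdot\|^2$ over $\mathcal B$,
\[
\phi\ge-\langle q,v\rangle-\tfrac12\|v\|^2\ge s\Delta^2-s^2\Delta^2\big(c_A\|q\|+\tfrac12\big)\ge\tfrac12s\Delta^2 .
\]
As $\Lambda^*$ is bounded, $1+\|q\|\le c_q(1+d)$. Hence $\phi$ is at least a fixed positive multiple of $d^2/(1+d)\ge\frac12\min\{d^2,d\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Let $\tau_*>0$ be the least slack of an inactive constraint at $a^*$, with $\tau_*=1$ if there is none. We have $g(\mu)=g(a^*)+Ke$, $\langle g(a^*),\lambda^*\rangle=0$ and $\langle q(\lambda^*),e\rangle\ge0$. Therefore
\begin{align*}
&-\langle M(\mu)+K^\top\lambda,e\rangle+\langle g(\mu),\lambda-\lambda^*\rangle\\
&\qquad=-\langle M(\mu)-M(a^*),e\rangle-\langle q(\lambda^*),e\rangle+\langle g(a^*),\lambda\rangle
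\le-\nu\|e\|^2-\tau_*\|\lambda_-\| .
\end{align*}
Using $\|u\|\le1$ and $\|u\|^2\le\phi$, we also get
\[
\langle M(\mu)+K^\top\lambda,u\rangle\le-\phi+L\|e\|\|u\|+\|K\|\|\lambda_-\|\le-\tfrac12\phi+\tfrac{L^2}2\|e\|^2+\|K\|\|\lambda_-\| .
\]
Finally, $g(\mu)_0=K_0e$. Thus the quantity to be bounded is at most
\[
-\big(\nu-b(L^2/2+\|K\|^2)\big)\|e\|^2-(\tau_*-b\|K\|)\|\lambda_-\|-\tfrac b2\phi .
\]
Choose $b>0$ small enough and apply the last claim of Lemma~\ref{lem:error}.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:type} and~\ref{lem:fd}}\label{app:est}

\begin{proof}[Proof of Lemma~\ref{lem:type}]
For (S1), Gaussian integration by parts gives $\E_tm=\E_tM(\mu+\sigma_t\xi)+K^\top\lambda$. The bias is therefore at most $L\sqrt D\sigma_t$. By the mean value theorem and Assumption~\ref{as:smooth},
\[
\|m\|\le c(1+\|\mu\|+\|\lambda\|)(1+\|\xi\|)^3 .
\]
Together with $a-\mu=\sigma_t\xi$, this gives \eqref{eq:mom}.

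For (S2) and (S3), we have $\hat\mu\in A$, $\|\hat\mu-\mu\|\le c\rho_t$ and $\|a-\hat\mu\|\le\sigma_t\|\xi\|$. On the compact set $A$, both $|U^i|$ and $\|\nabla_aU^i\|$ are at most $c(1+\|\lambda\|)$. This gives \eqref{eq:mom}.

If $a$ were replaced by $\hat\mu+\sigma_t\xi$, integration by parts would bound the bias by $c(\rho_t+\sigma_t)\le c\rho_t$. This replacement changes $m$ by at most $c(1+\|\lambda\|)(1+\|\xi\|)^3$. If $A$ contains the ball of radius $r$ about $0$, then it contains the ball of radius $r\rho_t$ about $\hat\mu$. So the change is zero unless $\|\xi\|>r\rho_t/\sigma_t$. Since $p_\sigma>p_\rho$, the probability of this event decays faster than any power of $t$. The Cauchy--Schwarz inequality now gives \eqref{eq:bias}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fd}]
Each entry of $\hat M_k-M(w_k)$ is at most $Ls_k/2$ in absolute value. The first claim follows from \eqref{eq:s0}.

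Likewise, each row of $\hat K_k-\nabla g(w_k)$ has norm at most $\beta s_k\sqrt D/2$. Since $\|w_k'-w_k\|\le s_k$, inequality \eqref{eq:lin} gives $\|\hat z_k-\mathcal L_k(v_k)\|_\infty\le65R\beta s_k/2$. The total error at $x$ is thus at most $65\beta Rs_k\sqrt D$, which is at most $r_k$ by \eqref{eq:s0}.
\end{proof}

\section{Proof of Lemma~\ref{lem:epoch}}\label{app:epoch}

\begin{proof}
We drop the index $k$ and mark $k+1$ by a superscript $+$. The definition of $v$ gives the identity
\begin{align*}
2\langle v-x^+,a-x^+\rangle={}&\|x^+-a\|^2+(1-\theta)\big(\|x^+-x\|^2-\|x-a\|^2\big)\\
&+\theta\big(\|x^+-y\|^2-\|y-a\|^2\big)+2\theta\gamma\langle\hat M,x^+-a\rangle .
\end{align*}
By the definition of $y^+$ and convexity,
\[
\Phi^a_{k+1}\le\|x^+-a\|^2+(1-\theta)\|y-a\|^2+2(1-\theta)\gamma\langle M(a),y-a\rangle+2\theta\gamma\langle M(a),x^+-a\rangle .
\]
Put $S^2=\|x^+-x\|^2+\|x^+-y\|^2$ with $S\ge0$. Eliminating $\|x^+-a\|^2$, we obtain
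\begin{align}
\Phi^a_{k+1}+(1-2\theta)\|x^+-x\|^2\le{}&\Phi^a_k-2\theta\gamma\langle M(a),y-a\rangle+2\langle v-x^+,a-x^+\rangle\nonumber\\
&-\theta\big[S^2+2\gamma\langle\hat M-M(a),x^+-a\rangle\big].\label{eq:ep}
\end{align}

Let $\Omega=\|w-a\|$ and $\zeta=R\pi_k/4$. Since $w$ lies on the segment between $x$ and $y$, we have $\|x^+-w\|\le S$ and
\[
Z^a_k\le4\Omega^2+2\|x-y\|^2\le4(\Omega^2+S^2).
\]
By strong monotonicity, Lipschitz continuity and Lemma~\ref{lem:fd}, the square bracket in \eqref{eq:ep} is at least
\[
S^2+2\gamma\nu\Omega^2-2\gamma L\Omega S-2\gamma\nu\zeta(\Omega+S).
\]
Now use $2\gamma L\Omega S\le\gamma\nu\Omega^2+S^2/2$, $\gamma\nu\le1/2$, and $2\zeta(\Omega+S)\le\frac12(\Omega^2+S^2)+4\zeta^2$. The bracket is then at least
\[
\tfrac{\gamma\nu}2(\Omega^2+S^2)-4\gamma\nu\zeta^2\ge\tfrac{\gamma\nu}8Z^a_k-\tfrac{\gamma\nu}4R^2\pi_k .
\]
Since $\theta\gamma\nu=32\alpha$ and $1-2\theta\ge1/2$, the lemma follows.
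\end{proof}

\section{Auxiliary results}\label{app:known}

\textbf{Hoffman's bound \cite{Hof}.} For a consistent finite system of linear equations and inequalities, there is a constant such that the distance of any point from the solution set is at most this constant times the norm of its vector of violations.

\medskip\noindent
\textbf{Chung's lemma \cite[Lemmas 1 and 4]{Chung}.} Let $b_t\ge0$ satisfy $b_{t+1}\le(1-c't^{-p})b_t+c''t^{-p-h}$ for all large $t$, where $c',c'',h>0$. If $0<p<1$, or if $p=1$ and $c'>h$, then $b_t=O(t^{-h})$.

\medskip\noindent
\textbf{Robbins--Siegmund theorem \cite{RS}.} Let $X_t$ and $Q_t$ be nonnegative adapted processes with $\E_tX_{t+1}\le(1+b_t)X_t-Q_t+b'_t$, where $b_t,b_t'\ge0$ are summable. Then, almost surely, $X_t$ converges to a finite limit and $\sum_tQ_t<\infty$.

\end{document}
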